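# Dimensions of the faces of spectral cones in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Gowda proved that a spectral cone in a Euclidean Jordan algebra of dimension $m$ has dimension $0$, $1$, $m-1$, or $m$. We extend this result from the cone to all of its faces. In every algebra of rank at least two, we determine which sets of integers occur as the set of face dimensions, or signature, of a spectral cone. For proper spectral cones, we show that each signature is attained by a spectrahedral one. We also characterize the pairs of signatures of a proper spectral cone and its dual, and the signatures of spectral cones that are self-dual in the canonical inner product. In a simple algebra, the signatures of a proper spectral cone and its dual can be prescribed independently, with exactly seven exceptional algebras. In each of these, one specific dimension cannot occur in both cones.

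*MSC:* 15A18, 17C20, 52A20, 90C22

*Keywords:* Euclidean Jordan algebra, spectral cone, face, dimension, self-dual cone, spectrahedron

## 1. Introduction

Consider a Euclidean Jordan algebra $\mathcal V$ of rank $n\ge2$ and dimension $m$, with eigenvalue map $\lambda:\mathcal V\to\mathcal R^n$. A *spectral cone* is a set
$$K=\lambda^{-1}(Q),$$
with $Q$ a permutation invariant convex cone in $\mathcal R^n$. Jeong and Gowda ([5], Theorem 6.1) showed that $\dim K\in\{0,1,m-1,m\}$. This number is the largest element of the *signature*
$$\operatorname{sig}(K):=\{\dim F: F\text{ is a nonempty face of }K\}.$$
Our aim is to determine all possible signatures.

Without symmetry there are no restrictions. Roshchina, Sang, and Yost [9] realized every finite set of nonnegative integers containing $0$ as the signature of a compact convex set, and Roshchina and Tunçel [10] did so with a spectrahedron. Recently, Ma and Sun [7] proved that the signatures of a convex body and its polar can be prescribed independently. For invariant sets, a correspondence between the faces of the set and those of its diagonal section was established by Lewis [6] for exposed faces of sets of symmetric matrices, by Biliotti, Ghigi, and Heinzner [2] in polar representations, and by Shi [14] in representations of nontrivial copolarity. These correspondences describe the faces of a given set. They leave open which face dimensions can occur together, in one cone or in a dual pair.

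We answer both questions in every algebra of rank $n\geq 2$ (Theorems 5.2 and 6.2). The answer is simplest when $\mathcal V$ is simple, with Peirce constant $d$. Let
$$D(\mathcal V):=\Big\{n-t+d\sum_{i=1}^r\binom{\kappa_i}{2}:\ \kappa\text{ is a partition of }n\text{ into }r\ge2\text{ parts},\ 1\le t\le r-1\Big\}.$$
Then the signatures of proper spectral cones are exactly the sets $S$ with $\{0,1,m\}\subseteq S\subseteq\{0,m\}\cup D(\mathcal V)$, and each is attained by a spectrahedral spectral cone. Any two such sets are the signatures of a proper spectral cone and its dual, and each is the signature of a self-dual spectral cone, except in the following seven algebras of real, complex, and quaternion Hermitian matrices.

| $\mathcal V$ | $\mathcal S^4$ | $\mathcal H^4$ | $\mathcal Q^4$ | $\mathcal S^8$ | $\mathcal H^8$ | $\mathcal Q^8$ | $\mathcal Q^{10}$ |
|---|---|---|---|---|---|---|---|
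| $\delta$ | 5 | 7 | 11 | 19 | 31 | 55 | 89 |

In these algebras, a proper spectral cone and its dual cannot both have a face of dimension $\delta$, and there is no other restriction (Theorem 7.1). Thus the independence found in [7] can fail for spectral cones. On the other hand, the case $\mathcal V=\mathcal R^n$ of our results recovers the realization of signatures by compact spectrahedra [10] and by polar pairs [7], now with full permutation symmetry.

Section 2 collects notation and known facts. In Section 3, we compute the dimension of a face. Section 4 constructs permutation invariant cones with prescribed faces. Signatures are classified in Section 5, and dual and self-dual cones are treated in Section 6. Section 7 specializes to simple algebras and counts the dimensions that never occur.

## 2. Preliminaries

### 2.1. Convex sets

As in [5], a cone is closed under multiplication by positive scalars; it need not be closed or contain $0$. All cones are assumed nonempty. A convex cone is *proper* if it is closed, pointed, and has nonempty interior. It is *spectrahedral* if it is the inverse image of a cone of positive semidefinite matrices under a linear map.

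For a convex set $C$ and $x\in C$, put
$$L_C(x):=\{y: x\pm\varepsilon y\in C\text{ for some }\varepsilon>0\}.$$
This is the subspace parallel to the face of $C$ that contains $x$ in its relative interior (see [8], Section 18). Hence $\operatorname{sig}(C)=\{\dim L_C(x):x\in C\}$. The subspace $L_C(x)$ depends only on the part of $C$ near $x$, and it contains $x$ when $C$ is a cone. If $x$ is a convex combination of points of $C$ in which $y$ has positive weight, then $L_C(y)\subseteq L_C(x)$.

In $\mathcal R^n$, we write $c_1,\dots,c_n$ for the coordinate vectors, $\mathbf 1$ for their sum, $\Sigma_n$ for the group of permutation matrices, and $M:=\mathbf 1^\perp$. A permutation invariant subspace containing a nonconstant vector contains some, hence every, $c_i-c_j$. So the permutation invariant subspaces are $\{0\}$, $\mathcal R\mathbf 1$, $M$, and $\mathcal R^n$. If $0\ne w\in M$, then $-w=\sum_{\sigma\ne I}\sigma w$, so the convex cone generated by $\Sigma_nw$ is a subspace. Consequently, for a permutation invariant convex cone $Q$,
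$$Q\cap M\not\subseteq\{0\}\ \Longrightarrow\ M\subseteq Q. \tag{1}$$

### 2.2. Euclidean Jordan algebras

We refer to [3] for the basic theory. The algebra $\mathcal V$ has unit $e$ and carries the canonical inner product $\operatorname{tr}(x\circ y)$. Another inner product would replace $K^*$ by a linearly isomorphic cone, so this choice matters only for self-duality.

For an ordered Jordan frame $\mathcal E=(e_1,\dots,e_n)$ and $u\in\mathcal R^n$, let $u*\mathcal E:=\sum u_ie_i$. Let $\mathcal V_{ij}$ be the Peirce spaces of $\mathcal E$, and put $d_{ij}:=\dim\mathcal V_{ij}$ for $i\ne j$. If $e_i$ and $e_j$ lie in the same simple ideal, $d_{ij}$ is the Peirce constant of that ideal; otherwise $d_{ij}=0$. Thus the array $(d_{ij})$ does not depend on the frame, up to relabeling. We use two standard facts ([3], Chapter IV):

- $y^2=\frac12\|y\|^2(e_i+e_j)$ for $y\in\mathcal V_{ij}$, $i\ne j$.
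- The linear map $\phi_i$ that equals $-I$ on each $\mathcal V_{il}$, $l\ne i$, and $I$ on the other Peirce spaces is an automorphism.

**Proposition 2.1.** *Let $K=\lambda^{-1}(Q)$ be a spectral cone.*

*(a) ([5], Section 3) $K$ is convex, is invariant under automorphisms, determines $Q$, and satisfies $K^*=\lambda^{-1}(Q^*)$.*

*(b) ([5], Sections 3 and 7) $K$ is proper if and only if $Q$ is. In that case $\mathbf 1$ or $-\mathbf 1$ is an interior point of $Q$.*

*(c) ([4], Example 7; [5], Proposition 3.2) If $x=w*\mathcal E+\sum_{i<j}x_{ij}$ is a Peirce decomposition, then $w$ is majorized by $\lambda(x)$. In particular, $x\in K$ implies $w\in Q$.*

## 3. Faces of spectral cones

Let $Q$ be a permutation invariant convex cone, $u\in Q$, and $L=L_Q(u)$. Write $i\approx j$ if $c_i-c_j\in L$. This is an equivalence relation, whose classes we call the *blocks* of $u$. Let $r$ be the number of blocks and $t:=n-\dim L$.

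**Lemma 3.1.** *Exactly one of the following holds:*

*(i) $L=\mathcal R^n$;*

*(ii) $L=\{0\}$ and $u=0$;*

*(iii) $L=M$, and $Q$ is $M$ or a closed half-space bounded by $M$;*

*(iv) $1\le t\le r-1$.*

**Proof.** The vectors $c_i-c_j$ with $i\approx j$ span a subspace of $L\cap M$ of dimension $n-r$. So $0\le t\le r$, and only the case $t=r$ needs attention. In that case $u\in L\subseteq M$.

If $u\ne0$, then (1) gives $M\subseteq Q$ and $L=M$. If $u=0$, then $L$ is permutation invariant and contained in $Q$, so either $L=\{0\}$ or $L=M\subseteq Q$. Finally, a convex cone other than $\mathcal R^n$ that contains $M$ is $M$ or a closed half-space. □

**Definition.** A *type* is a pair $\tau=(\kappa,t)$, where $\kappa=(\kappa_1\ge\dots\ge\kappa_r)$ is a partition of $n$ and $t$ is an integer with $1\le t\le r-1$. In case (iv), the type of $u$ consists of its block sizes and $t$. We write $\mathcal T(Q)$ for the set of types of points of $Q$. Two types have names:

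- the *ray type* $\tau_0:=((1,\dots,1),\,n-1)$;
- the *balanced type* $\tau_b:=((n/2,n/2),\,1)$, defined only for even $n\ge4$.

For a type $(\kappa,t)$, let
$$\Delta(\kappa,t):=\Big\{n-t+\sum_{l=1}^r\ \sum_{i,j\in I_l,\ i<j}d_{ij}\ :\ \{1,\dots,n\}=I_1\sqcup\dots\sqcup I_r,\ |I_l|=\kappa_l\Big\}.$$
For a set $\mathcal T$ of types, let $\Delta(\mathcal T):=\bigcup_{\tau\in\mathcal T}\Delta(\tau)$. This is a subset of $\{1,\dots,m-1\}$, and $\Delta(\tau_0)=\{1\}$.

If $Q$ is proper, the points that have a type are its nonzero boundary points. By (1), the nonzero points of its extreme rays have type $\tau_0$. Hence $\tau_0\in\mathcal T(Q)$.

For proper cones in simple algebras, the next result is in substance contained in [2] (see also [6]). We give a direct proof that covers all algebras and all spectral cones.

**Proposition 3.2.** *Let $K=\lambda^{-1}(Q)$ be a spectral cone, $u\in Q$, and $x=u*\mathcal E$. Then*
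$$L_K(x)=\big(L_Q(u)*\mathcal E\big)\oplus\bigoplus_{i<j,\ i\approx j}\mathcal V_{ij}.$$

**Proof.** Clearly $L_Q(u)*\mathcal E\subseteq L_K(x)$. Let $y\in L_K(x)$ have Peirce decomposition $w*\mathcal E+\sum y_{ij}$. Proposition 2.1(c), applied to $x\pm\varepsilon y$, gives $w\in L_Q(u)$. Each $\phi_i$ fixes $x$ and preserves $K$, so it preserves $L_K(x)$. Hence
$$y_{ij}=\tfrac14(I-\phi_i)(I-\phi_j)y\in L_K(x).$$

It remains to show that a nonzero $y\in\mathcal V_{ij}$, $i\neq j$, lies in $L_K(x)$ if and only if $i\approx j$. Assume $\beta:=(u_i-u_j)/2\ge0$. We have
$$\big(\beta(e_i-e_j)\pm\varepsilon y\big)^2=\big(\beta^2+\tfrac12\varepsilon^2\|y\|^2\big)(e_i+e_j).$$
So the eigenvalues of $x\pm\varepsilon y$ are the entries of $u+\eta(c_i-c_j)$, where $\eta=(\beta^2+\frac12\varepsilon^2\|y\|^2)^{1/2}-\beta$. This $\eta$ is positive and tends to $0$ with $\varepsilon$. Thus $y\in L_K(x)$ if and only if $u+\eta(c_i-c_j)\in Q$ for some $\eta>0$. When that holds, transposing $i$ and $j$ gives $u-(2\beta+\eta)(c_i-c_j)\in Q$. The condition is therefore equivalent to $i\approx j$. □

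**Corollary 3.3.** *The set $\operatorname{sig}(K)$ consists of $\Delta(\mathcal T(Q))$ together with $m$, $0$, and $m-1$ when, respectively, cases (i), (ii), and (iii) of Lemma 3.1 occur in $Q$. If $K$ is proper, then*
$$\operatorname{sig}(K)=\{0,m\}\cup\Delta(\mathcal T(Q)).$$

**Proof.** Every $x\in K$ is of the form $u*\mathcal E$ with $u\in Q$, and Proposition 3.2 gives $\dim L_K(x)$. If $u$ has type $\tau$, this dimension lies in $\Delta(\tau)$. Reordering $\mathcal E$ produces every element of $\Delta(\tau)$. □

## 4. Some permutation invariant convex cones in $\mathcal R^n$

Put $\omega:=\mathbf 1/\sqrt n$, and let $B$ be the closed unit ball of $M$. In this section, a *body* is a compact convex permutation invariant set $P\subseteq M$ with $0$ in its interior. Interiors, boundaries, and polars $P^\circ$ are taken in $M$. If $g$ is the gauge of $P$, then
$$Q(P):=\{\alpha\omega+u:\ u\in M,\ g(u)\le\alpha\}$$
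is a proper permutation invariant cone, and $Q(P)^*=Q(-P^\circ)$. For $u\in\partial P$,
$$L_{Q(P)}(\omega+u)=\mathcal R(\omega+u)\oplus L_P(u). \tag{2}$$

Following Roshchina and Tunçel [10], we create faces by cutting a ball with cylinders. Here the cuts must be permutation invariant, and for the dual problem they must also avoid their own negatives. The next lemma locates them.

**Lemma 4.1.** *For each type $\tau=(\kappa,t)\ne\tau_0$, there is a unit vector $z_\tau\in M$ with decreasing entries, whose level sets have sizes $\kappa_1,\dots,\kappa_r$ in some order, such that the following holds. The orbits $\Sigma_nz_\tau$ and $-\Sigma_nz_\tau$, taken over all $\tau$, are pairwise distinct, except that $\Sigma_nz_{\tau_b}=-\Sigma_nz_{\tau_b}$.*

**Proof.** Different partitions give different orbits, so fix $\kappa$.

If $r=2$, only $t=1$ is possible. The two values of $z_\tau$ are proportional to $\kappa_2$ and $-\kappa_1$. So $-z_\tau\in\Sigma_nz_\tau$ exactly when $\kappa_1=\kappa_2$.

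If $r\ge3$, let $W$ consist of the vectors in $M$ that are constant on fixed blocks of sizes $\kappa_1,\dots,\kappa_r$. Then $\dim W=r-1\ge2$. For each $\sigma\in\Sigma_n$, the subspace $\{z\in W:\sigma z=-z\}$ is proper, because $W$ contains a two-valued vector with multiplicities $\kappa_r<n/2$ and $n-\kappa_r$. Infinitely many unit vectors of $W$ lie outside these subspaces and have $r$ distinct entries. Choose one for each $t$, avoiding the finitely many orbits already used, and rearrange its entries decreasingly. □

Let $Z$ be the union of all these orbits. Each $z\in Z$ inherits a type $\tau(z)=\tau(-z)$.

For $z=z_\tau$, the vectors in $M\cap z^\perp$ that are constant on the level sets of $z$ form a space of dimension $r-2$. Choose a subspace $C_z$ of it with dimension $t-1$, and put $C_{\pm\sigma z}:=\sigma C_z$. This is consistent, since the stabilizer of $z$ fixes $C_z$ pointwise, and $C_z=\{0\}$ for the balanced type.

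For $z\in Z$, let $\Pi_z$ be the orthogonal projection onto $C_z$, and let
$$A_z:=M\cap z^\perp\cap C_z^\perp.$$
Then $\dim A_z=n-1-t$, and $c_i-c_j\in A_z$ if and only if $z_i=z_j$. By (2), for any body $P$ and $u\in\partial P$,
$$\omega+u\text{ has type }\tau(z)\text{ if }L_P(u)=A_z,\quad\text{and type }\tau_0\text{ if }L_P(u)=\{0\}. \tag{3}$$

Choose $\theta\in(0,1)$ so close to $1$ that the closures of the cones
$$U_z:=\{u\in M:\langle u,z\rangle>\theta\|u\|\}\qquad(z\in Z)$$
meet pairwise only at $0$. Fix $\theta<a<b<1$ and any $\varepsilon>0$ with $\sqrt2\,\varepsilon<a-\theta$. On $M$, define the smooth convex functions
$$\psi_z(u):=\langle u,z\rangle+\varepsilon\sqrt{1+\|\Pi_zu\|^2}.$$
The second term is strictly convex in $\Pi_zu$. So $\psi_z$ is constant on a segment if and only if the segment is parallel to $A_z$. Also,
$$u\in B,\ \ \psi_z(u)\ge a\ \Longrightarrow\ u\in U_z. \tag{4}$$
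In particular, at each point of $B$ at most one $\psi_z$ reaches $a$.

For a permutation invariant $Y\subseteq Z$, let $U_Y:=\bigcup_{z\in Y}U_z$ and
$$P_Y:=\{u\in B:\psi_z(u)\le b\ \ \forall z\in Y\},\qquad \widetilde P_Y:=\{u\in M:\Phi_Y(u)\le1\}.$$
Here, with $s_+=\max\{s,0\}$,
$$\Phi_Y(u):=\Big(\frac{(\|u\|^2-b^2)_+}{1-b^2}\Big)^2+\sum_{z\in Y}\Big(\frac{(\psi_z(u)-a)_+}{b-a}\Big)^2.$$

**Lemma 4.2.** *Let $P$ be $P_Y$ or $\widetilde P_Y$.*

*(a) $P$ is a body contained in $B$, and it contains every unit vector of $M$ outside $U_Y$.*

*(b) If $u\in\partial P$, then $L_P(u)=\{0\}$, or $L_P(u)=A_z$ for some $z\in Y$ with $u\in U_z$. The second alternative occurs for every $z\in Y$.*

*(c) $\widetilde P_Y$ has a unique supporting hyperplane at each boundary point. Hence the boundary of its polar contains no segment.*

**Proof.** Item (a) follows from (4) and $\psi_z(0)=\varepsilon<a$. Item (c) holds because $\Phi_Y$ is convex and continuously differentiable, with $\Phi_Y(0)=0<1$.

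For (b), put $R=1$ if $P=P_Y$ and $R=b$ if $P=\widetilde P_Y$. Let $u\in\partial P$.

Suppose $\|u\|<R$. By (4), there is exactly one $z\in Y$ with $\psi_z(u)=b$, and $P$ coincides with $\{\psi_z\le b\}$ near $u$. Hence $u\in U_z$ and $L_P(u)=A_z$. For each $z\in Y$, the point $(b-\varepsilon)z$ is a boundary point of this kind.

Suppose $\|u\|\ge R$ and $u\pm w\in P$. We claim that $\|u\pm w\|\le\|u\|$, which forces $w=0$. For $P_Y$ this is clear. For $\widetilde P_Y$, the function $\Phi_Y$ is constant on $[u-w,u+w]$, so each of its convex summands is affine there. A nonnegative convex function with affine square is constant. Thus $(\|\cdot\|^2-b^2)_+$ is constant on the segment, and the claim follows. □

For a set $\mathcal T$ of types, put $Z(\mathcal T):=\bigcup_{\tau\in\mathcal T\setminus\{\tau_0\}}\Sigma_nz_\tau$. Lemma 4.2 and (3) give
$$\mathcal T\big(Q(P_{Z(\mathcal T)})\big)=\mathcal T\cup\{\tau_0\}. \tag{5}$$

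To control the dual cone as well, we cut the ball in some directions and attach polar pieces in others. For earlier constructions of self-dual cones, see [1].

**Proposition 4.3.** *Let $\mathcal T_1$ and $\mathcal T_2$ be sets of types that both contain $\tau_0$ and do not both contain $\tau_b$. Then there is a proper permutation invariant cone $Q$ with $\mathcal T(Q)=\mathcal T_1$ and $\mathcal T(Q^*)=\mathcal T_2$. If $\mathcal T_1=\mathcal T_2$, it can be chosen with $Q=Q^*$.*

**Proof.** By Lemma 4.1, the sets $Y_1:=Z(\mathcal T_1)$ and $Y_2:=-Z(\mathcal T_2)$ are disjoint. Put $P_i:=\widetilde P_{Y_i}$ and $U_i:=U_{Y_i}$. Let $g_i$ and $g_i^\circ$ be the gauges of $P_i$ and $P_i^\circ$; these are also the support functions of $P_i^\circ$ and $P_i$. By Lemma 4.2(a),
$$g_i^\circ\le\|\cdot\|\le g_i,\quad\text{with equality outside }U_i.$$
Define
$$\gamma:=g_1+g_2^\circ-\|\cdot\|,\qquad\gamma':=g_1^\circ+g_2-\|\cdot\|.$$
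The open cones $O_1:=M\setminus(\overline{U_2}\cup\{0\})$ and $O_2:=M\setminus(\overline{U_1}\cup\{0\})$ cover $M\setminus\{0\}$, and $U_i\subseteq O_i$. Moreover,
$$(\gamma,\gamma')=(g_1,g_1^\circ)\text{ on }O_1,\qquad(\gamma,\gamma')=(g_2^\circ,g_2)\text{ on }O_2. \tag{6}$$
So $\gamma$ is positively homogeneous, and it is positive and locally convex away from $0$. It is therefore convex on every line, and $P:=\{\gamma\le1\}$ is a body.

We claim that for $y\in O_i$, the function $\langle\cdot,y\rangle$ attains its maximum over $P_i$, and its maximum over $P_i^\circ$, at points of $O_i$. If $y\notin U_i$, then $y/\|y\|$ is a maximizer for both sets. Let $y\in U_i$, and suppose that a maximizer $x$ lies outside $U_i$. Then $\|x\|=1$.

- In the case of $P_i$, both $x$ and $y$ are outer normals at $x$. By Lemma 4.2(c), $y$ is a positive multiple of $x$.
- In the case of $P_i^\circ$, the relation $\langle x,y\rangle=g_i(y)\ge\|y\|$ gives the same conclusion.

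Either way this contradicts $y\in U_i$, and the claim follows.

By (6), $P$ agrees with $P_1$ on $O_1$ and with $P_2^\circ$ on $O_2$. The corresponding maximizers from the claim are thus local, hence global, maximizers over $P$. So the support function of $P$ is $g_1^\circ$ on $O_1$ and $g_2$ on $O_2$; that is, it is $\gamma'$. Consequently $P^\circ$ agrees with $P_1^\circ$ on $O_1$ and with $P_2$ on $O_2$.

By Lemma 4.2(b) and (c), the nonzero spaces $L_P(u)$, $u\in\partial P$, are exactly the $A_z$ with $z\in Y_1$. Those of $P^\circ$, and hence of $-P^\circ$, are exactly the $A_z$ with $z\in Y_2$. By (3), $Q:=Q(P)$ and $Q^*=Q(-P^\circ)$ have the required types.

If $\mathcal T_1=\mathcal T_2$, then $Y_2=-Y_1$ and $P_2=-P_1$. Hence $\gamma'(-u)=\gamma(u)$, so $-P^\circ=P$ and $Q^*=Q$. □

## 5. Signatures of spectral cones

For spectrahedral realizations we need the following lemma. Its matrix case is classical; see [12].

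**Lemma 5.1.** *For $0\le p\le n$, there is a linear map $T_p$ from $\mathcal V$ to a space of real symmetric matrices such that the largest eigenvalue of $T_p(x)$ is $\lambda_1(x)+\dots+\lambda_p(x)$.*

**Proof.** Complex Hermitian matrices may be used, since they can be written as real symmetric matrices with the same eigenvalues. Take $T_0=0$ and $T_n=\operatorname{tr}$.

In $\mathcal S^n$ and $\mathcal H^n$, let $x$ act as a derivation on the $p$th exterior power. In $\mathcal Q^n$, pass to the complex $2n\times2n$ representation, which doubles each multiplicity, and take half of the action on the $2p$th exterior power.

The other simple algebras have rank at most $3$, so only $p=1$ and $p=n-1$ remain. The operator $\mathsf L_x:y\mapsto x\circ y$ has extreme eigenvalues $\lambda_1(x)$ and $\lambda_n(x)$. So we can take $T_1(x)=\mathsf L_x$ and $T_{n-1}(x)=\operatorname{tr}(x)I-\mathsf L_x$.

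For a product of two algebras, take the direct sum of the matrices $T_{p'}(x')\otimes I+I\otimes T_{p''}(x'')$ over all possible $p'+p''=p$. Induction on the number of factors completes the proof. □

**Theorem 5.2.** *Let $\mathcal V$ be a Euclidean Jordan algebra of rank $n\ge2$ and dimension $m$.*

*(a) A set $S$ is the signature of a spectral cone in $\mathcal V$ if and only if it is one of*
$$\{0\},\quad\{1\},\quad\{0,1\},\quad\{m-1\},\quad\{m-1,m\},$$
*or $S\setminus\{0\}=\{m\}\cup\Delta(\mathcal T)$ for some, possibly empty, set $\mathcal T$ of types.*

*(b) A set $S$ is the signature of a proper spectral cone in $\mathcal V$ if and only if $S=\{0,m\}\cup\Delta(\mathcal T)$ for some set $\mathcal T$ of types containing $\tau_0$. In that case, the cone can be chosen spectrahedral.*

Taking the largest element of $S$ in (a) gives back $\dim K\in\{0,1,m-1,m\}$.

**Proof.** (a) Let $K=\lambda^{-1}(Q)$. The span of $Q$ is permutation invariant. If it lies in $\mathcal R\mathbf 1$, then $K\subseteq\mathcal Re$, which gives one of the first three sets. If it is $M$, then $Q=M$ by (1), and $\operatorname{sig}(K)=\{m-1\}$. Otherwise $Q$ has interior points. Then either $Q$ is a closed half-space bounded by $M$, with $\operatorname{sig}(K)=\{m-1,m\}$, or case (iii) of Lemma 3.1 does not occur. In the latter situation, Corollary 3.3 gives the stated form.

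Conversely, the five listed sets are the signatures of $\{0\}$, $\mathcal Re$, $\mathcal R_+e$, $e^\perp$, and $\{x:\operatorname{tr}(x)\ge0\}$. For the remaining sets, start with $Q(P_{Z(\mathcal T)})$. If $\tau_0\notin\mathcal T$, delete the nonzero points of its extreme rays. If $0\notin S$, delete the origin. What is left is a permutation invariant convex cone, and the spaces $L_Q(u)$ at the remaining points are unchanged. Now apply (5) and Corollary 3.3.

(b) The equivalence follows from Corollary 3.3 and (5). We show that $K=\lambda^{-1}(Q(P_{Z(\mathcal T)}))$ is spectrahedral when $\varepsilon$ is small enough. Let
$$\operatorname{Ar}(\xi,\eta):=\begin{bmatrix}\xi&\eta^{\mathsf T}\\ \eta&\xi I\end{bmatrix},$$
which is positive semidefinite if and only if $\xi\ge\|\eta\|$.

Write $x=\alpha e/\sqrt n+x_0$ with $\operatorname{tr}(x_0)=0$, and put $u=\lambda(x_0)$. Then $x\in K$ if and only if $\operatorname{Ar}(\alpha,x_0)\succeq0$ and, for each $z=z_\tau$ with $\tau\in\mathcal T\setminus\{\tau_0\}$,
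$$\langle\sigma u,z\rangle+\varepsilon\sqrt{\alpha^2+\|\Pi_z\sigma u\|^2}\le\alpha b\qquad\forall\sigma\in\Sigma_n. \tag{7}$$

Fix such a $z$. Let $\zeta_1>\dots>\zeta_r$ be its distinct entries, let $p_i$ be the number of entries that are at least $\zeta_i$, and put $s_i(v):=v_1+\dots+v_{p_i}$. Apply summation by parts to $z$ and to an orthonormal basis of $C_z$. This gives vectors $w_i\in C_z$, independent of $\varepsilon$, such that for all $v\in M$,
$$\langle v,z\rangle=\sum_{i=1}^{r-1}(\zeta_i-\zeta_{i+1})s_i(v),\qquad\Pi_zv=\sum_{i=1}^{r-1}s_i(v)w_i.$$
Set $N_0:=\operatorname{Ar}(b,(\varepsilon,0))$ and $N_i:=\operatorname{Ar}(\zeta_i-\zeta_{i+1},(0,-\varepsilon w_i))$. Take $\varepsilon$ so small that $N_i\succeq0$ for all $i\ge1$ and all $\tau$.

Condition (7) says that $\alpha N_0-\sum_i s_i(\sigma u)N_i\succeq0$ for all $\sigma$. Since $u$ is decreasing, $s_i(\sigma u)\le s_i(u)$. So (7) is equivalent to
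$$\alpha N_0-\sum_{i=1}^{r-1} s_i(u)N_i\succeq0. \tag{8}$$

We now use the tensor product device of Sanyal and Saunderson [11]. Let $\widehat T_i(x_0)$ be $T_{p_i}(x_0)$ acting on the $i$th factor of an $(r-1)$-fold tensor product, and consider the linear matrix inequality
$$\alpha N_0\otimes I-\sum_{i=1}^{r-1} N_i\otimes\widehat T_i(x_0)\succeq0. \tag{9}$$
Diagonalizing each factor shows that (9) holds if and only if $\alpha N_0-\sum\mu_iN_i\succeq0$ for every choice of eigenvalues $\mu_i$ of $T_{p_i}(x_0)$. As $N_i\succeq0$, only the largest eigenvalues $\mu_i=s_i(u)$ matter. Thus (9) is equivalent to (8), and $K$ is spectrahedral. □

**Example 1.** In a non-simple algebra, one face dimension can force another. Let $\mathcal V=\mathcal R\times\mathcal S^2$, so $n=3$ and $m=4$. The two types other than $\tau_0$ give $\Delta((1,1,1),1)=\{2\}$ and $\Delta((2,1),1)=\{2,3\}$. The signatures of proper spectral cones are therefore $\{0,1,4\}$, $\{0,1,2,4\}$, and $\{0,1,2,3,4\}$. The set $\{0,1,3,4\}$ does not occur.

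## 6. Dual and self-dual spectral cones

The hypothesis on $\tau_b$ in Proposition 4.3 is necessary.

**Lemma 6.1.** *Let $n\ge4$ be even and let $Q$ be a proper permutation invariant cone in $\mathcal R^n$. Then $\tau_b\notin\mathcal T(Q)\cap\mathcal T(Q^*)$.*

**Proof.** Suppose that $u\in Q$ and $v'\in Q^*$ both have type $\tau_b$. After permuting $v'$, we may assume that they have the same blocks $I$ and $I^c$. Let $W$ be the plane of vectors that are constant on $I$ and on $I^c$.

Every element of $Q^*\cap u^\perp$ is orthogonal to the hyperplane $L_Q(u)$. So $Q^*\cap u^\perp$ is a ray $\mathcal R_+v$ with $0\neq v\in W$. Let $\bar u\in W$ be the average of $u$ over the permutations that preserve $I$. Then $\bar u\ne0$ since $Q$ is pointed, $\langle\bar u,v\rangle=0$, and $L_Q(\bar u)\supseteq L_Q(u)$. Hence
$$\dim(Q^*\cap\bar u^\perp)=1.$$

In the same way, $Q\cap(v')^\perp$ is a ray $\mathcal R_+u'$ with $0\neq u'\in W$, and $L_{Q^*}(v')=(u')^\perp$. So $Q^*$ contains a neighborhood of $v'$ in $(u')^\perp$, and
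$$\dim(Q^*\cap(u')^\perp)=n-1\ge3.$$

Both $\bar u$ and $u'$ are nonzero boundary points of $Q$. The plane $W$ meets the interior of $Q$, by Proposition 2.1(b). So both points lie on the two edges of the pointed planar cone $Q\cap W$. A permutation that exchanges $I$ and $I^c$ acts on $W$ as the reflection fixing $\mathbf 1$, and hence exchanges these edges. Thus $u'$ is a positive multiple of a permutation of $\bar u$. The two displayed dimensions must then be equal, a contradiction. □

**Theorem 6.2.** *Let $\mathcal V$ be a Euclidean Jordan algebra of rank $n\ge2$ and dimension $m$, with the canonical inner product.*

*(a) There is a proper spectral cone $K$ with $\operatorname{sig}(K)=S_1$ and $\operatorname{sig}(K^*)=S_2$ if and only if*
$$S_i=\{0,m\}\cup\Delta(\mathcal T_i)\qquad(i=1,2)$$
*for sets of types with $\tau_0\in\mathcal T_1\cap\mathcal T_2$ and $\tau_b\notin\mathcal T_1\cap\mathcal T_2$.*

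*(b) There is a self-dual spectral cone with signature $S$ if and only if $S=\{0,m\}\cup\Delta(\mathcal T)$ for a set of types with $\tau_0\in\mathcal T$ and $\tau_b\notin\mathcal T$.*

*The conditions on $\tau_b$ are void if $n$ is odd or $n=2$.*

**Proof.** By Proposition 2.1, $K^*=\lambda^{-1}(Q^*)$, and $K=K^*$ if and only if $Q=Q^*$. Self-dual cones are proper. In view of Corollary 3.3, necessity follows from Lemma 6.1 and sufficiency from Proposition 4.3. □

**Remark.** For $\mathcal V=\mathcal R^n$, we have $\Delta(\kappa,t)=\{n-t\}$, so the types $((1,\dots,1),t)$ suffice. Hence any two subsets of $\{0,\dots,n\}$ containing $0$, $1$, and $n$ are the signatures of a proper permutation invariant cone and its dual. Passing to bases gives [7], Theorem 3.3, with permutation invariant bodies. Each such subset is also the signature of a self-dual permutation invariant cone.

## 7. Dimensionality results in simple algebras

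Let $\mathcal V$ be simple with Peirce constant $d$, and put $T(\kappa):=\sum_i\binom{\kappa_i}2$. Then $m=n+d\binom n2$ and
$$\Delta(\kappa,t)=\{n-t+d\,T(\kappa)\}.$$
The set of all these values is $D(\mathcal V)$. Call $S$ *admissible* if $\{0,1,m\}\subseteq S\subseteq\{0,m\}\cup D(\mathcal V)$.

To represent integers by $T$, we use a greedy step as in Savitt and Stanley [13], followed by Gauss's theorem that every nonnegative integer is a sum of three triangular numbers. Given $N\ge1$, let $q$ be the largest integer with $\binom q2\le N$. Write $N-\binom q2=\sum_{i=1}^3\binom{b_i}2$ with $b_i\ge1$. The left side is at most $q-1$, so $\sum(2b_i-1)^2\le8q-5$. By the Cauchy–Schwarz inequality,
$$N=T(q,b_1,b_2,b_3)\quad\text{with}\quad q+b_1+b_2+b_3\le q+\tfrac32+\sqrt{6q}. \tag{10}$$

**Theorem 7.1.** *Let $\mathcal V$ be simple of rank $n\ge2$.*

*(a) The signatures of proper spectral cones in $\mathcal V$ are exactly the admissible sets. Each is attained by a spectrahedral spectral cone.*

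*(b) Suppose $\mathcal V$ is not isomorphic to $\mathcal S^4$, $\mathcal H^4$, $\mathcal Q^4$, $\mathcal S^8$, $\mathcal H^8$, $\mathcal Q^8$, or $\mathcal Q^{10}$. Then any two admissible sets are the signatures of a proper spectral cone and its dual. Every admissible set is the signature of a self-dual spectral cone.*

*(c) In these seven algebras, let $\delta:=n-1+dn(n-2)/4$. Admissible sets $S_1,S_2$ are the signatures of a proper spectral cone and its dual if and only if $\delta\notin S_1\cap S_2$. An admissible set $S$ is the signature of a self-dual spectral cone if and only if $\delta\notin S$.*

**Proof.** Each $\Delta(\tau)$ is a singleton, so (a) follows from Theorem 5.2. If $n$ is odd or $n=2$, then (b) follows from Theorem 6.2.

Let $n=2k\ge4$. Then $\mathcal V$ is $\mathcal S^n$, $\mathcal H^n$, or $\mathcal Q^n$, with $d=1,2,4$, and $\Delta(\tau_b)=\{\delta\}$ with $\delta=n-1+dk(k-1)$. If another type has the value $\delta$, it can replace $\tau_b$ in Theorem 6.2, and the conclusion of (b) holds. If not, then $\tau_b\in\mathcal T$ is equivalent to $\delta\in\Delta(\mathcal T)$, and the conclusion of (c) holds.

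A type $(\kappa,t)$ has the value $\delta$ exactly when $t-1=d\,(T(\kappa)-k(k-1))$. For $r=2$ this forces $\kappa=(k,k)$. So we must decide when $2k$ has a partition $\kappa$ into $r\ge3$ parts with
$$0\le d\,\big(T(\kappa)-k(k-1)\big)\le r-2. \tag{11}$$

*The case $k=2$.* Here $T(\kappa)\le1<2$, so (11) fails.

*The case $k=4$.* If $\kappa_1\le5$, then $T(\kappa)\le11<12$. The only other partition is $(6,1,1)$, for which $T(\kappa)-12=3>r-2$. So (11) fails.

*The case $k=5$.* If $\kappa_1\le6$, then $T(\kappa)\le18<20$. The other partitions are $(7,1,1,1)$, $(7,2,1)$, and $(8,1,1)$. Their values of $T(\kappa)-20$ are $1,2,8$, and their values of $r-2$ are $2,1,1$. So (11) has a solution for $d=1,2$, and none for $d=4$.

*The case $k=10$.* The partition with one part $14$ and six parts $1$ has $T(\kappa)-90=1$ and $r-2=5\ge d$.

*All other cases.* We find a partition with $r\geq3$ and $T(\kappa)=k(k-1)$. If $k=3j$, take $(4j,j,j)$. For the remaining $k\le29$, take the parts listed below and add parts equal to $1$ until the sum is $2k$.

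| $k$ | parts | $k$ | parts | $k$ | parts |
|---|---|---|---|---|---|
| 7 | 9, 4 | 16 | 22, 4, 3 | 23 | 32, 5 |
| 8 | 11, 2 | 17 | 23, 6, 3, 2 | 25 | 35, 3, 2, 2 |
| 11 | 15, 3, 2, 2 | 19 | 26, 6, 2, 2 | 26 | 36, 5, 5 |
| 13 | 18, 3 | 20 | 28, 2, 2 | 28 | 39, 6 |
| 14 | 19, 5, 2 | 22 | 30, 7, 4 | 29 | 40, 8, 3, 2 |

For $k\ge30$, apply (10) with $N=k(k-1)$. Then $q<\sqrt2\,k$, so the four parts have sum less than
$$\sqrt2\,k+\tfrac32+\big(6\sqrt2\,k\big)^{1/2}.$$
This is less than $2k$ at $k=30$, and its ratio to $k$ is decreasing. Adding parts equal to $1$ completes the proof. □

**Example 2.** We have $D(\mathcal S^4)=\{1,\dots,6\}$ and $m=10$. So proper spectral cones in $\mathcal S^4$ have exactly $32$ signatures, and the $16$ that omit $5$ are those of the self-dual ones. For the octonion algebra $\mathcal O^3$, we have $D(\mathcal O^3)=\{1,2,10\}$ and $m=27$. There are four such signatures, and each is attained by a self-dual spectral cone.

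We conclude by counting the dimensions that never occur.

**Corollary 7.2.** *Let $\mathcal V$ be $\mathcal S^n$, $\mathcal H^n$, or $\mathcal Q^n$, with $d=1,2,4$ respectively. As $n\to\infty$, the number of integers in $[0,m]$ that are not the dimension of a face of any spectral cone is*
$$\tfrac{2\sqrt2}{3}\,d\,n^{3/2}+O(n^{5/4}).$$

**Proof.** By Theorem 5.2, the dimensions that occur form the set $D(\mathcal V)\cup\{0,m-1,m\}$.

For the lower bound, let $J:=\lceil\sqrt{2n}\,\rceil$, with $n$ so large that $J\le n/2$. If $\kappa_1\le n-J$, then $T(\kappa)\le T(n-J,J)=\binom n2-J(n-J)$. The corresponding dimensions are less than $m-dJ(n-J)$. The partitions with $\kappa_1=n-j$, $1\le j<J$, give at most $d\binom j2+j$ dimensions. So the number of missing integers is at least
$$dJ(n-J)-\tfrac16dJ^3-O(n)=\tfrac{2\sqrt2}{3}\,d\,n^{3/2}-O(n).$$

For the upper bound, write each integer in $[n,m)$ as $n-t+dN$ with $1\le t\le d$. Write $N=\binom{n-j}2+\rho$ with $0\le\rho<n-j$. By (10), $\rho$ is the value of $T$ on a list of parts with sum at most $\sqrt{2\rho}+O(\rho^{1/4})$; the list is empty if $\rho=0$.

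Hence there is a constant $C$ such that this sum is at most $j-d$ whenever $j\ge1$ and $\rho\le j^2/2-Cj^{3/2}$. In that case, adjoining the part $n-j$ and at least $d$ parts equal to $1$ gives a partition $\kappa$ of $n$ with $T(\kappa)=N$ and $r\ge d+1$. So our integer lies in $D(\mathcal V)$. The number of missing integers is therefore at most
$$d\sum_{j\ge0}\big(n-\tfrac12j^2+Cj^{3/2}\big)_++O(n)=\tfrac{2\sqrt2}{3}\,d\,n^{3/2}+O(n^{5/4}).\qquad\square$$
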